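# Transportability of a Causal Effect from Multiple Environments When Some Mechanisms Preserve Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

The *m*-transportability theorem determines when experiments in $m$ source environments and observations in a target environment fix a causal effect in the target. We extend it to models in which an arbitrary set $R$ of variables is known to have rank-preserving mechanisms, for instance additive noise. Several sources can then be combined inside one confounded component, and effects beyond the reach of *do*-calculus become transportable. For every $R$, we give a necessary and sufficient graphical condition and a polynomial-time algorithm that returns a transport formula whenever the effect is transportable. The result covers conditional effects and a class of designs with limited experiments. For $R=\emptyset$ it reduces to the completeness theorems for *m*-transportability and *g*-transportability.

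## 1 Introduction

Experimental findings are usually applied in a population other than the one studied. Pearl and Bareinboim (2011) formalized this transfer with selection diagrams. Lee and Honavar (2013), and independently Bareinboim and Pearl (2013), solved the problem for $m$ sources that allow all experiments and a target that allows only observation. In their solution the effect splits into one factor per confounded component. Each factor must either be identified in the target or be imported whole from a single source.

Later work allowed limited experiments (Bareinboim and Pearl 2014), and then conditional effects with arbitrary collections of experiments, a problem called *g*-transportability (Lee, Correa, and Bareinboim 2020). Kivva et al. (2022) and Kivva, Etesami, and Kiyavash (2023) gave single-domain completeness proofs for positive distributions. There are also complete results for soft interventions and counterfactuals (Correa and Bareinboim 2020; Correa, Lee, and Bareinboim 2022), which we do not treat.

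These theorems place no restriction on the mechanisms. An investigator often knows more about a few of them. A common assumption for a continuous variable is *rank preservation*: if one unit would score higher than another under one setting of the variable's parents, it would do so under every setting (Matzkin 2003; Chernozhukov and Hansen 2005). Under this assumption the known conditions are no longer necessary.

This paper makes three contributions. (i) We characterize *m*-transportability for every set $R$ of rank-preserving variables. The same theorem covers arbitrary experiments when $R$ is empty, and also when all variables preserve ranks and the domains differ only in their noise. (ii) We show that the condition remains necessary when rank preservation is strengthened to additive noise. When all variables preserve ranks, it remains necessary for unconditional *m*-transportability even in linear Gaussian models. (iii) We give a sound and complete algorithm, which adds one operation to the classical ones in the *m*-transportability setting.

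Several ingredients have precedents. Recovering noise through a conditional distribution function is standard (Matzkin 2003; Imbens and Newey 2009; Nasr-Esfahany, Alizadeh, and Shah 2023). Athey and Imbens (2006) carry quantile maps between populations, Cinelli and Pearl (2021) use monotonicity for transport, and Chen, Pearl, and Bareinboim (2016) subtract known effects in linear models. Saengkyongam and Silva (2020) obtain joint interventions from single ones under additive Gaussian noise. These works give sufficient conditions. The closest necessary and sufficient condition we know is that of Drton, Foygel, and Sullivant (2011), for global identifiability of all parameters of one linear Gaussian model. Their obstruction reappears in our condition (T2). Our counterexamples build on the parity models of Shpitser and Pearl (2006) and on perturbations of the uniform distribution as in Evans (2018).

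## 2 Preliminaries

A *causal diagram* $G$ is an acyclic directed mixed graph on a finite set $V$, with a fixed topological order. We write $An_S(T)$ for the ancestors of $T$, including $T$, in the induced subgraph $G[S]$. A set $S$ is *connected* if the bidirected edges of $G[S]$ connect it. The *districts* of $G[S]$ are the maximal connected subsets of $S$.

Each variable takes values in a standard Borel space with a $\sigma$-finite reference measure, such as counting measure. A *causal model* has independent hidden variables $U$. Variable $i$ uses a subset $U^i$ of them, and $U^i\cap U^k\neq\emptyset$ for $i\ne k$ only if $i\leftrightarrow k$. Given $U$, each variable is drawn in order from a density $p_i(v_i\mid v_{pa(i)},u^i)$. The *kernel*

$$q_A(v)=\mathbb E\prod_{i\in A}p_i(v_i\mid v_{pa(i)},U^i)\tag{1}$$

is the density of $V_A$ under $do(v_{V\setminus A})$. We assume $q_V>0$, which makes every kernel positive. Kernels that agree almost everywhere are regarded as equal.

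A variable $i$ is *rank-preserving* if it is real-valued, with Lebesgue reference measure, and

$$V_i=f_i(V_{pa(i)},N_i).$$

Here the noise $N_i$ is drawn from a density $\nu_i(n\mid u^i)$. The *response function* $f_i$ is measurable, and each $f_i(v_{pa(i)},\cdot)$ is an increasing $C^1$ diffeomorphism of $\mathbb R$. The noise may be confounded with other variables. The variable is *additive* if $f_i=g_i(v_{pa(i)})+n$.

Let $r_i(v)$ be the value of $n$ that solves $v_i=f_i(v_{pa(i)},n)$, and put $J_i=\partial r_i/\partial v_i$. Then

$$p_i(v_i\mid v_{pa(i)},u^i)=\nu_i(r_i(v)\mid u^i)\,J_i(v).\tag{2}$$

Replacing some coordinates $v_i$ by $r_i(v)$ is a triangular bijection. By Fubini's theorem, it and its inverse preserve null sets.

**Lemma 1** (Tian and Pearl 2002). *(a) If $S'=An_S(S')$, then $q_{S'}=\int q_S\,dv_{S\setminus S'}$. (b) We have $q_S=\prod_C q_C$ over the districts $C$ of $G[S]$, and $q_C=\prod_{i\in C}q_{S_{\le i}}/q_{S_{<i}}$, where $S_{\le i}$ and $S_{<i}$ are initial segments of $S$.*

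*Proof.* For (a), integrate (1) in reverse topological order. For (b), distinct districts use independent hidden variables, so $q_{S_{\le i}}=\prod_C q_{C\cap S_{\le i}}$. The stated product then telescopes. ∎

We study the effect $P_x(y\mid z)$, where $X,Y,Z$ are disjoint and $Y\ne\emptyset$. Put

$$D=An_{V\setminus X}(Y\cup Z),\qquad W=D\setminus(Y\cup Z).$$

Two districts of $G[D]$ are *linked* if they are joined by a directed edge whose tail is not in $Z$. A district is *relevant* if a chain of links, possibly empty, joins it to a district that meets $Y$ (cf. Tian 2004; Correa and Bareinboim 2020). Let $D_1$ be the union of the relevant districts.

The kernels of relevant and irrelevant districts share only arguments in $X\cup Z$. The irrelevant ones therefore cancel on conditioning, and

$$P_x(y\mid z)=\frac{\int\prod_{C\subseteq D_1}q_C\,dv_{D_1\cap W}}{\int\prod_{C\subseteq D_1}q_C\,dv_{D_1\setminus Z}}.\tag{3}$$

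## 3 *m*-Transportability with Rank Preservation

The domains are indexed by $j\in\{*,1,\dots,m\}$, where $*$ is the target.

**Definition 1 (Selection Diagram).** A *selection diagram* consists of $G$, a set $R\subseteq V$, and sets $\Delta_j\subseteq V$ and $\Phi_j\subseteq\Delta_j\cap R$ for each domain, with $\Delta_*=\emptyset$. A *system* for it has one model per domain, all with the same state spaces and the same sets $U^i$, such that:

1. Every $i\in R$ is rank-preserving in every domain.
2. If $i\notin\Delta_j$, the mechanism of $i$ and the law of $U^i$ are the same in $j$ as in the target.
3. If $i\in R\setminus\Phi_j$, then $f_i^j=f_i^*$.

The system is *additive* if every $i\in R$ is additive in every domain.

Thus $\Delta_j$ lists the variables that receive a selection variable for domain $j$. Taking $\Phi_j=\Delta_j\cap R$ asserts no further invariance. A smaller $\Phi_j$ records that some discrepancies concern only the noise.

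**Definition 2 (Transportability).** A *study* $(j,A)$ supplies the kernel $q_A^j$, that is, the experiment on $V\setminus A$ in domain $j$. A *design* is a set of studies. The effect is *transportable* if any two systems with the same state spaces that agree on all studies agree on $P_x^*(y\mid z)$. The *m-design* consists of $(*,V)$ and all $(j,A)$ with $j\ne *$. Transportability from the *m*-design is *m-transportability*.

As in the classical definition, the effect must be determined in every system, not only in generic ones.

**The Power of Rank Preservation.** Consider a dose $X$, a marker $I$ and an outcome $Y$. Let $X\to I\to Y$ and $X\to Y$, and let every pair be confounded. Suppose $\Delta_1=\{Y\}$ and $\Delta_2=\{I\}$. The district $\{I,Y\}$ is neither identified in the target nor shared with a source. By the *m*-transportability theorem, $P^*_x(y)$ has no *do*-calculus formula.

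Now suppose $I$ and $Y$ preserve ranks. Source 1 gives the distribution function $F_x$ of $I$ under $do(x)$. Source 2 gives the distribution function $F_{x,a}$ of $Y$ under $do(x,I=a)$. For a unit $(X,I,Y)$ observed in the target, put

$$I^x=F_x^{-1}(F_X(I)),\qquad Y^x=F_{x,I^x}^{-1}(F_{X,I}(Y)).$$

These transformations keep the unit's noise fixed, so $Y^x$ has law $P_x^*(y)$. Each source contributes one mechanism, and the target contributes the dependence between the two noises.

The general condition uses hedges that are directed toward a chosen part of a district.

**Definition 3 (Hedge).** Let $C$ be connected and $T\subseteq C$. A *$(C,T)$-hedge* is a connected set $B\supseteq C$ with $B\setminus C\subseteq An_B(T)$.

The set $C$ is itself a $(C,T)$-hedge, and a union of such hedges is again one. Hence every $A\supseteq C$ contains a largest one, which we denote by $H(C,T;A)$. To compute it, start from $S=A$ and repeat

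$$S\leftarrow\text{the district of }G[C\cup An_S(T)]\text{ that contains }C.\tag{4}$$

Every hedge inside $S$ survives this step, and a fixed point is a hedge. The classical obstruction corresponds to $T=C$. In that case Lemma 1 computes $q_{H(C,C;A)}$ from $q_A$.

Write $H(i;A)=H(\{i\},\{i\};A)$. For $i\in R$, let $\mathcal S_i$ be the set of studies $(j,A)$ in the design with $i\in A$ and $i\notin\Phi_j$. Put

$$H_i=H\Big(i;\bigcap_{(j,A)\in\mathcal S_i}A\Big),$$

where an empty intersection is $V$.

**Definition 4 (Anchored Design).** A design is *anchored* if each $i\in R$ satisfies one of the following:

- (a) Some $(j,A)\in\mathcal S_i$ has $H(i;A)=H_i$ and $H_i\cap\Phi_j=\emptyset$.
- (b) Every $(j,A)\in\mathcal S_i$ has $H(i;A)\subseteq R\setminus\Phi_j$.

The *m*-design satisfies (a) for every $R$: use $(j,\{i\})$ if some source has $i\notin\Phi_j$, and use $(*,V)$ otherwise. Every design is anchored when $R=\emptyset$. By (b), every design is also anchored when $R=V$ and all $\Phi_j$ are empty.

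**Theorem 1 (Transportability Theorem).** *For an anchored design, $P_x^*(y\mid z)$ is transportable if and only if every relevant district $C$ satisfies both of the following conditions.*

- *(T1) Some study $(j,A)$ has $C\subseteq A$, $C\cap\Delta_j=\emptyset$ and $H(C,C\setminus R;A)=C$.*
- *(T2) $H_i\cap X=\emptyset$ for every $i\in C\cap R$.*

*The conditions are necessary for every design, anchored or not, even if only additive systems are admitted.*

The proof occupies Sections 4 and 5. For $R=\emptyset$, condition (T2) is vacuous and (T1) is the criterion for *g*-transportability. Specializing to the *m*-design gives the following.

**Corollary 1.** *The effect is m-transportable if and only if, for each relevant district $C$, either some source has $C\cap\Delta_j=\emptyset$, or both of the following hold:*

1. *$H(C,C\setminus R;V)=C$.*
2. *For each $i\in C\cap R$, either some source has $i\notin\Phi_j$, or $H(i;V)\cap X=\emptyset$.*

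When $R=V$ the first item is automatic, so the criterion applies one variable at a time.

There is a gain even without sources. Take $X\to I\to Y\leftarrow V_0$ with $X\leftrightarrow V_0\leftrightarrow I$. Then $P_x(y)$ is not identifiable for $R=\emptyset$, but it is identifiable for $R=\{I\}$.

## 4 Characterizing Transportability

### 4.1 Hedges That Ranks Remove

Lemma 1 cannot integrate out a parent of a variable that is retained. We show that this becomes possible when the child's rank is held fixed in place of its value. The noise itself need not be identified, since a suitable conditional rank suffices.

Let $C\subseteq S$, and put

$$L=An_S(C\setminus R),\qquad F=C\setminus L,\qquad E=S\setminus(C\cup L).$$

Note that $F\subseteq R$.

**Lemma 2 (Rank Rule).** *Let $q_S$ be a kernel of a model $\mathcal M$. For each $i\in F$, let $B_i\subseteq C$ consist of $i$ and some of its ancestors. Let $\hat q_i$ be the kernel of $B_i$ in a model that has the same response functions as $\mathcal M$ on $B_i\cap R$. Define*

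$$\dot t_i=\frac{\hat q_i}{\int\hat q_i\,dv_i},\qquad t_i(v)=\int_{-\infty}^{v_i}\dot t_i\,dv_i.$$

*Then, in $\mathcal M$,*

$$q_{C\cup L}(v)=\int q_S(\tilde v)\prod_{i\in F}\frac{\dot t_i(v)}{\dot t_i(\tilde v)}\,d\tilde v_E.\tag{5}$$

*Here $\tilde v$ agrees with $v$ outside $E\cup F$, and $\tilde v_F$ is the unique solution of $t_i(\tilde v)=t_i(v)$ for $i\in F$.*

*Proof.* Let $O=V\setminus(E\cup F)=L\cup(V\setminus S)$. Every vertex of $L$ has all its parents in $O$.

Fix $i\in F$ and expand $\hat q_i$ by (1) and (2). The factors for $B_i\setminus F\subseteq L$ depend on $v$ only through $v_O$. The Jacobians $J_k$ with $k\in B_i\cap F$ and $k\neq i$ involve neither $U$ nor $v_i$, so they cancel in $\dot t_i$. Hence

$$\dot t_i(v)=\tau_i\big(r_i(v)\mid r_{F_{<i}}(v),v_O\big)\,J_i(v)$$

for a positive conditional density $\tau_i$. So $t_i(v)$ is the distribution function of $\tau_i$ evaluated at $r_i(v)$, and it is strictly increasing in $r_i$.

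Since $\tilde v_O=v_O$, induction along the order shows that the equations for $\tilde v_F$ are equivalent to $r_F(\tilde v)=r_F(v)$. Their unique solution is $\tilde v_i=f_i(\tilde v_{pa(i)},r_i(v))$. It also follows that $\dot t_i(v)/\dot t_i(\tilde v)=J_i(v)/J_i(\tilde v)$.

By (2) and Tonelli's theorem, the right side of (5) therefore equals

$$\mathbb E\Big[\prod_{k\in F\cup L}p_k(v_k\mid v_{pa(k)},U^k)\int\prod_{k\in E}p_k(\tilde v_k\mid\tilde v_{pa(k)},U^k)\,d\tilde v_E\Big].$$

For fixed $v$, each $\tilde v_{pa(k)}$ depends only on coordinates of $\tilde v_E$ that precede $k$. Integration in reverse order shows that the inner integral is 1, which gives (5). The substitution preserves null sets, so the choice of versions of the kernels does not matter. ∎

Case (b) of Definition 4 needs one more fact: experiments on rank-preserving variables can be intersected.

**Lemma 3.** *Let $S_a\subseteq R\setminus\Phi_{j_a}$ for $a=1,\dots,n$, and let $T=\bigcap_aS_a$. Two systems that agree on all the kernels $q^{j_a}_{S_a}$ agree on $q^{j_1}_T$.*

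*Proof.* Use primes for the second system. Let $r$ and $r'$ be the maps defined by the target response functions, extended by $r_k=r_k'=v_k$ for $k\notin R$.

Under $q^{j_a}_{S_a}$, consider the conditional distribution function of $V_k$ given its predecessors in $S_a$. By (2), it is a function of $r_k$ and of the earlier coordinates of $r_{S_a}$, strictly increasing in $r_k$. The same function has this form in terms of $r'$. By induction, $r'_{S_a}$ is almost everywhere a function of $r_{S_a}$.

Thus, in the coordinates $r$, the map $r'_T$ depends only on the coordinates in $S_a$, for each $a$. Fubini's theorem gives $r_T'=\Theta(r_T)$ almost everywhere, for some measurable $\Theta$.

Now work in domain $j_1$. Under the common kernel of $S_1$, the vectors $r_T$ and $r'_T$ have the laws of $N_T$ and $N_T'$. So $\Theta(N_T)$ has the law of $N'_T$. Under almost every intervention on $V\setminus T$, the vector $r_T'(V)$ therefore has the law of $N_T'$ in both systems. Since $v_T\mapsto r'_T(v)$ is a bijection, the laws of $V_T$ agree. ∎

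### 4.2 Hedges That Remain

Fix a relevant district $C$. We first build two additive models that differ by one factor attached to $C$ and give different effects. We then hide this difference from the studies when (T1) or (T2) fails.

**Hedges and Hidden Phases.** For a connected set $B$, choose a bidirected spanning tree and orient it arbitrarily. Give each tree edge its own hidden variable, uniform on the complex unit circle. For $k\in B$, let $\xi_{B,k}$ be the product of the variables on edges leaving $k$ and the conjugates of those on edges entering $k$. Different sets $B$ use independent variables.

**Lemma 4.** *Let $\mathcal B$ be a family of connected sets, any two of which intersect. For all complex numbers $a_{B,k}$ and all $A\subseteq V$,*

$$\mathbb E\prod_{k\in A}\Big(1+\sum_{B\in\mathcal B,\,B\ni k}2\,\mathrm{Re}(a_{B,k}\xi_{B,k})\Big)=1+\sum_{B\in\mathcal B,\,B\subseteq A}2\,\mathrm{Re}\prod_{k\in B}a_{B,k}.$$

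*Proof.* In the expansion, each vertex contributes 1, a term $a_{B,k}\xi_{B,k}$, or the conjugate of such a term. The phase on a tree edge of $B$ cancels only if neither endpoint contributes a $B$-term, or both do with the same choice of conjugation. So a surviving product uses each $B$ at all of its vertices or at none. Two intersecting sets cannot both be used. ∎

**Channels.** In the models below all variables are real, and $V_k=g_k(V_{pa(k)})+N_k$. We write $w_k=v_k-g_k(v_{pa(k)})$.

We use finitely many *channels* $\gamma$, each with its own odd prime $d_\gamma$. Let $M$ be the product of these primes, and put

$$[v]_\gamma=\lfloor v\rfloor\bmod d_\gamma,\qquad\chi_\gamma(v)=\exp\big(2\pi\sqrt{-1}\,[v]_\gamma/d_\gamma\big).$$

Each channel *routes* a set of directed edges. By the Chinese remainder theorem, we can define $g_l\in\{0,\dots,M-1\}$ by requiring that $[g_l]_\gamma$ be the sum of $[v_k]_\gamma$ over the edges $k\to l$ routed in $\gamma$. Then

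$$[w_l]_\gamma=[v_l]_\gamma-\sum_{k\to l\text{ routed in }\gamma}[v_k]_\gamma\pmod{d_\gamma}.\tag{6}$$

The base noise density is $\nu(n)\propto\exp(-\varepsilon|\lfloor n/M\rfloor|)$. Under $\nu$, the residues $[n]_\gamma$ are independent and uniform. A shift by at most $3M$ changes $\nu$ by a factor between $e^{-3\varepsilon}$ and $e^{3\varepsilon}$.

**Making a District Visible.** Let $K$ be the union of $C$ and the districts joined to $C$ by chains of links with tails in $W$. If $K\cap Y=\emptyset$, then a chain from $C$ to $Y$ must leave $K$ by a link with tail in $Y$. In that case some $y_0\in Y\setminus K$ has a child in $K$.

Choose the following directed paths in $G[D]$:

1. For each $k\in K\cap(Y\cup Z)$, the one-vertex path $(k)$.
2. For each edge $k\to l$ of $G[D]$ with $k\in K\cap W$, a path that begins with this edge and stops on first reaching $Y\cup Z$.
3. If $K\cap Y=\emptyset$, a path that goes from $y_0$ to a child in $K$ and stops on next reaching $Y\cup Z$.

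Apart from $y_0$, these paths lie in $K$. Every vertex of $K$ begins at least one of them. Give each path $\gamma$ a channel that routes its edges. For $k\in K$ and for districts $C'\subseteq K$, put

$$\psi_k(w)=\prod_{\gamma\ni k}\chi_\gamma(w),\qquad\Psi_{C'}=\prod_{k\in C'}\psi_k(w_k).$$

Each $\psi_k$ has mean zero under $\nu$. Fix a small $\theta>0$, independent of $\varepsilon$. In the model $\mathcal M_1$, the noise of $k\in C'\subseteq K$ has conditional density

$$\nu(w)\Big(1+2\,\mathrm{Re}\big(\theta^{1/|C'|}\psi_k(w)\,\xi_{C',k}\big)\Big),$$

and every other noise has density $\nu$. The model $\mathcal M_0$ is the same, except that the noises of $C$ also have density $\nu$. By Lemma 4, the kernels of $\mathcal M_1$ are

$$q_A=\prod_{k\in A}\nu(w_k)\prod_{C'\subseteq K\cap A}(1+2\theta\,\mathrm{Re}\,\Psi_{C'}),\tag{7}$$

where $C'$ ranges over districts of $G[D]$. The kernels of $\mathcal M_0$ omit the factor for $C$.

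Let $\rho_1=\prod_{C'\subseteq K}(1+2\theta\,\mathrm{Re}\,\Psi_{C'})$, and let $\rho_0$ be this product without the factor for $C$. We say that a model, which depends on $\varepsilon$, has *type $a$* if

$$q_D=e^{O(\varepsilon)}\rho_a\prod_{k\in D}\nu(v_k)$$

uniformly in $v$. Thus $\mathcal M_a$ has type $a$. This remains true if we add channels or routed edges that leave each $\Psi_{C'}$ unchanged as a function of $v$.

**Lemma 5.** *For small $\varepsilon$, a model of type 1 and a model of type 0 give different laws $P_x(\cdot\mid z)$ of $Y$, for all $x$ and $z$.*

*Proof.* Expand $\rho_1$ as a sum of terms $\prod_{C'}\theta^{|\alpha(C')|}\Psi_{C'}^{\alpha(C')}$ with $\alpha(C')\in\{-1,0,1\}$. Write $\alpha(k)$ for the exponent of the district of $k$. Average over uniform residues of the variables in $W$.

Let $k\to l$ be the first edge of a path $\gamma$ of the second kind. By (6), the exponent of $\chi_\gamma(v_k)$ is $\alpha(k)-\alpha(l)$. Since $d_\gamma\ge3$, a term survives only if $\alpha(k)=\alpha(l)$. By the definition of $K$, the exponent $\alpha$ must then be constant.

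For $\alpha\equiv1$ the product telescopes along each path. It leaves $\chi_\gamma$ of the last vertex, together with $\chi_\gamma(v_{y_0})^{-1}$ for the path of the third kind. So it is a character $\Psi$ of the residues of $(y,z)$, and it is nontrivial in $y$.

The average of $\rho_1$ is therefore $1+2\theta^{\kappa}\mathrm{Re}\,\Psi$, where $\kappa$ is the number of districts in $K$. The average of $\rho_0$ is 1, because $\alpha(C)=0$ forces $\alpha\equiv0$. As $\varepsilon\to0$, the conditional law of the residues of $Y$ tends to a non-uniform law for type 1 and to the uniform law for type 0. The convergence is uniform in $x$ and $z$, and there are only finitely many limits. ∎

**Hedges and Indistinguishable Systems.** We treat the two conditions in turn.

**Lemma 6.** *If $C$ violates (T1), then two additive systems agree on all studies and disagree on the effect.*

*Proof.* Let $\mathcal B$ be the family of all $(C,C\setminus R)$-hedges in $G$. Define numbers $c_B$ recursively by $c_C=1$ and

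$$\sum_{B'\in\mathcal B,\;B'\subseteq B}c_{B'}=0\quad\text{for }B\in\mathcal B,\ B\ne C.\tag{8}$$

For $B\in\mathcal B$, let $L_B=An_B(C\setminus R)\setminus(C\setminus R)$. This set contains $B\setminus C$. For each $k\in L_B$, choose a child $\mathrm{next}_B(k)$ in $An_B(C\setminus R)$. Open a new channel $B$ that routes the edges $k\to\mathrm{next}_B(k)$ whose heads lie in $L_B$. We use these channels in $\mathcal M_0$ as well.

For $k\in B$, let $a_{B,k}$ be a real constant $\lambda_{B,k}$ times those of the following factors that apply:

- $\psi_k(w_k)$, if $k\in C$;
- $\chi_B(w_k)$, if $k\in L_B$;
- $\prod_{l:\,\mathrm{next}_B(l)=k}\chi_B(v_l)^{-1}$, if $k\in C\setminus R$.

Choose the constants to have equal absolute values and product $\theta c_B$. By (6), the factors of the second kind telescope to the inverse of the product of those of the third kind. Hence

$$\prod_{k\in B}a_{B,k}=\theta c_B\Psi_C.$$

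Form $\mathcal M'$ from $\mathcal M_0$ by multiplying the conditional density of each $N_k$ by

$$1+\sum_{B\in\mathcal B,\,B\ni k}2\,\mathrm{Re}(a_{B,k}\xi_{B,k}).$$

This multiplier is positive for small $\theta$. The density still integrates to one. For $k\in C$, this is because each $a_{B,k}$ contains $\psi_k$. For $k\notin C$, it is because $a_{B,k}$ contains $\chi_B$ and the old density is uniform in channel $B$. For $k\in R$, the multiplier involves only $w_k$ and hidden variables, so $k$ remains additive.

By Lemma 4, the kernel of $A$ in $\mathcal M'$ is that of $\mathcal M_0$ multiplied by

$$1+2\theta\,\mathrm{Re}\,\Psi_C\sum_{B\in\mathcal B,\;B\subseteq A}c_B.\tag{9}$$

The first system uses $\mathcal M_0$ in every domain. The second uses $\mathcal M'$ in every domain with $C\cap\Delta_j=\emptyset$, including the target. In each other domain it uses $\mathcal M'$ with the multiplier omitted at one vertex of $C\cap\Delta_j$. This respects Definition 1. It also sets all the products $\prod_k a_{B,k}$ to zero, so such a domain has the kernels of $\mathcal M_0$.

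Now consider a study $(j,A)$ with $C\cap\Delta_j=\emptyset$. If $C\not\subseteq A$, the sum in (9) is empty. Otherwise it runs over the hedges inside $H(C,C\setminus R;A)$. This set differs from $C$ because (T1) fails, so the sum vanishes by (8). Thus all studies agree.

The only member of $\mathcal B$ inside $D$ is $C$, since $C$ is a district of $G[D]$. So $\mathcal M'$ has type 1, and Lemma 5 applies. ∎

When $R=\emptyset$, we may replace each variable in this proof by its residues. The counterexample is then finite-valued, as in the classical theorems.

**Lemma 7.** *If $C$ violates (T2), then two additive systems agree on all studies and disagree on the effect.*

*Proof.* Let $i\in C\cap R$ have $H_i\cap X\ne\emptyset$, and put $H'=H_i\setminus\{i\}$. Let $\gamma$ be one of the chosen paths that begin at $i$, and let $d=d_\gamma$. The vertices of $H'$ are proper ancestors of $i$, so none lies on $\gamma$.

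For each $k\in H'$, choose a child $\mathrm{next}(k)\in H_i$. In channel $\gamma$, also route the edges $k\to\mathrm{next}(k)$ with $\mathrm{next}(k)\ne i$. This changes no $\Psi_{C'}$. By (6),

$$s(v):=\sum_{k:\,\mathrm{next}(k)=i}[v_k]_\gamma=\sum_{k\in H'}[w_k]_\gamma\quad\text{in }\mathbb Z_d.\tag{10}$$

Root a bidirected spanning tree of $H_i$ at $i$. Place an independent uniform $\Lambda_k\in\mathbb Z_d$ on the edge from each $k\in H'$ to its tree parent. Let $\ell_k=\Lambda_k-\sum_l\Lambda_l$, where the sum is over the tree children of $k$. The $\ell_k$ are independent and uniform, because the transformation is triangular. Their sum $\sigma$ equals the sum of the $\Lambda_l$ on the edges at $i$, so the mechanism of $i$ may use it.

Form $\mathcal M$ from $\mathcal M_1$ by multiplying the noise density of each $k\in H'$ by $d\cdot\mathbf 1\{[w]_\gamma=\ell_k\}$. The old density is uniform in channel $\gamma$, so the result is a density. Averaging over the $\ell_k$ shows that $\mathcal M$ still has the positive kernels (7). In particular it has type 1.

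For $a\in\mathbb Z_d$, let $h(a)\in\{0,\dots,M-1\}$ have residue $a$ in channel $\gamma$ and residue zero in all other channels. Form $\mathcal M'$ from $\mathcal M$ by changing only the equation of $i$, to

$$V_i=\big(g_i(V_{pa(i)})+h(s(V))\big)+\big(N_i-h(\sigma)\big).$$

This equation is additive. If no vertex of $H_i$ is intervened on, then $s(V)=\sigma$ by (10), and the two models produce identical values. They also do so if $i$ is intervened on. In particular, $\mathcal M'$ has a positive observational density.

The first system uses $\mathcal M$ in every domain. The second uses $\mathcal M'$ where $i\notin\Phi_j$, including the target, and $\mathcal M$ elsewhere. The two can differ only on studies in $\mathcal S_i$. Each of those has $H_i\subseteq A$, so all studies agree.

It remains to compute $q_D$ in $\mathcal M'$. Some vertex of $H'$ lies in $X$, and hence outside $D$. So $\sigma$ is uniform and independent of $(\ell_k)_{k\in H'\cap D}$. Thus $q_D$ is the average over $\sigma$ of (7), taken with $A=D$ and with $w_i$ replaced by $w_i-h(s(v))+h(\sigma)$.

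This replacement changes $\nu$ by a factor $e^{O(\varepsilon)}$. It multiplies $\Psi_C$ by a uniformly distributed $d$-th root of unity and leaves the other $\Psi_{C'}$ unchanged. The factor for $C$ therefore averages to 1. So $\mathcal M'$ has type 0, and Lemma 5 applies. ∎

In the next case, the discontinuous functions used above can be replaced by linear ones. The construction is in the spirit of Drton, Foygel, and Sullivant (2011).

**Proposition 1.** *Let $Z=\emptyset$. If (T2) fails, then two linear Gaussian systems agree on all studies and disagree on $P_x^*(y)$.*

*Proof.* Keep $i$, $H'$, the map $\mathrm{next}$ and the bidirected tree of Lemma 7. Let $\Gamma$ be the adjacency matrix of the tree restricted to $H'$, and let $b$ be the indicator vector of the tree neighbors of $i$. For small $a>0$, give $N_{H'}$ mean zero and covariance $\Omega=\mathrm{Id}-a\Gamma$. All other noises are independent standard normal.

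The vector $c=\Omega^{-1}b=\sum_{n\ge0}a^n\Gamma^nb$ is strictly positive, since every component of the tree minus $i$ contains a neighbor of $i$. Give the edge $k\to\mathrm{next}(k)$ weight $c_k/c_{\mathrm{next}(k)}$ when $\mathrm{next}(k)\neq i$. Give weight 1 to the edges of one directed path in $G[D]$ from $i$ to $Y$, and weight 0 to all remaining edges. Whenever no vertex of $H'$ is intervened on,

$$s(V):=\sum_{k:\,\mathrm{next}(k)=i}c_kV_k=c^\top N_{H'}.$$

The first model has $V_i=N_i$. The second has $V_i=\delta s(V)+N_i'$, where $(N_{H'},N'_i)$ has the law of $(N_{H'},N_i-\delta c^\top N_{H'})$. The covariance of $N'_i$ with $N_{H'}$ is $-\delta b$.

Both noise laws arise from private Gaussian noise and one standard normal hidden variable per tree edge. On an edge inside $H'$, use loadings $\sqrt a$ and $-\sqrt a$. On an edge at $i$, use $\sqrt a$ at the neighbor, and use $0$ or $-\delta/\sqrt a$ at $i$, according to the model. The private variances are positive if $a$, and then $\delta>0$, are small. The models differ only at $i$.

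Assign the models to domains as in Lemma 7. The studies agree for the same reason as there. Under $do(x)$ with all coordinates of $x$ positive, $\mathbb E\,s(V)>0$, because $H'$ meets $X$ and the weights toward $i$ are positive. So the means of $Y$ differ. ∎

For the *m*-design with $R=V$, condition (T1) always holds. Theorem 1 and Proposition 1 thus show that rank preservation, additive noise and linear Gaussian structure make exactly the same unconditional effects *m*-transportable.

## 5 Algorithm for Transportability

Figure 1 gives the algorithm **rsID** for an anchored design.

> **Function rsID**$(X,Y,Z)$
>
> For each relevant district $C$, carry out steps 1–4.
>
> 1. Find a study $(j,A)$ that satisfies (T1). If there is none, FAIL.
> 2. If $H_i$ meets $X$ for some $i\in C\cap R$, FAIL.
> 3. For each $i\in C\cap R$, obtain a kernel of $H_i$ from the studies of Definition 4, and form $t_i$ as in Lemma 2.
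> 4. Start with $S=A$ and $q_A^j$. While $S\ne C$, pass to $C\cup An_S(C\setminus R)$ by (5), and then to the district containing $C$ by Lemma 1.
>
> Return (3), with the kernels $q_C^j$ from step 4.

Figure 1: The algorithm **rsID**.

**Theorem 2 (Soundness).** *If the design is anchored and **rsID** does not fail, then it determines $P_x^*(y\mid z)$. If case (a) of Definition 4 applies throughout, as it does for the m-design, the output is an explicit transport formula.*

*Proof.* Fix $C$ and $i\in C\cap R$. The study of step 1 belongs to $\mathcal S_i$, so $\mathcal S_i$ is nonempty. By step 2, every vertex of $H_i$ reaches $i$ along a path that avoids $X$. Hence $H_i\subseteq D$. Since $H_i$ is connected, $H_i\subseteq C$.

In case (a), Lemma 1 computes $q^{j'}_{H_i}$ for a domain $j'$ with $H_i\cap\Phi_{j'}=\emptyset$. In case (b), Lemma 1 computes the kernel of $H(i;A')$ for every $(j',A')\in\mathcal S_i$. Lemma 3 then determines the kernel of the intersection $T$ of these sets, in one of their domains. Since $H_i\subseteq T\subseteq\bigcap A'$, we have $H(i;T)=H_i$, and Lemma 1 gives the kernel of $H_i$.

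In both cases this kernel comes from a domain that has the target's response functions on $H_i\cap R$. The domain $j$ of step 1 has them too, because $C\cap\Delta_j=\emptyset$. So Lemma 2 applies in every round of step 4, with $B_i=H_i$.

Step 4 is the iteration (4) for $T=C\setminus R$, and by (T1) it ends at $C$. Finally, $q_C^j=q_C^*$ by (1) and Definition 1. Equation (3) gives the effect. ∎

**Theorem 3 (Completeness).** *If **rsID** fails, the effect is not transportable, even among additive systems.*

*Proof.* Apply Lemma 6 to a failure in step 1, and Lemma 7 to a failure in step 2. ∎

The algorithm fails exactly when (T1) or (T2) fails, and Lemmas 6 and 7 do not use anchoring. This proves Theorem 1.

Let $G$ have $n$ vertices and $e$ edges. Iteration (4) takes at most $n$ rounds, each of cost $O(n+e)$. Corollary 1 requires at most $2n$ such computations, so *m*-transportability is decided in time $O(n^2(n+e)+mn)$. The formula is output as a polynomially long sequence of applications of Lemmas 1 and 2. For an explicitly listed design, the running time is polynomial in $n$ and the number of studies.

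## 6 Conclusion

We characterized *m*-transportability when any given set of mechanisms preserves ranks. The classical obstruction splits in two. One part is a hedge directed toward the unrestricted variables of a district. The other is a hedge that contains a treatment and is rooted at a single rank-preserving variable whose response function no source shares. If neither occurs, the effect is transported by the classical operations and the rank rule.

Two questions remain for limited experiments. First, (T1) and (T2) are necessary for every design, but we proved them sufficient only for anchored designs. Second, in case (b) of Definition 4, Lemma 3 establishes uniqueness without giving a closed formula. Neither limitation affects the *m*-design.
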